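# A Short Proof of the Convergence Bound for Federated Learning with Arbitrary Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xiao, Wang, Huang, and Tassiulas base their client sampling design for federated learning (FL) on an $O(1/R)$ bound for the error after $R$ rounds under arbitrary sampling probabilities. Their derivation invokes the convergence theorem for FedAvg with full participation. This paper proves the bound directly. We regard an entire round as one approximate subgradient step, so that two convexity inequalities, one variance computation, and a scalar induction suffice. The resulting bound is stronger than the original. The coefficient of the sampling term falls from $8$ to $3$, and the terms for gradient variance and for the gap between global and local optima disappear. The same proof applies whether the learning rate decays once per round or at every local step.

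**Index Terms:** Federated learning, client sampling, convergence analysis, approximate subgradients.

## 1 Introduction

In federated learning, a server trains a model on data that remain with many clients. In each round of FedAvg [3], a few sampled clients take several steps of stochastic gradient descent (SGD), and the server combines their updates. Clients differ in both data and speed, so it can pay to sample them with unequal probabilities.

Luo et al. [1], extending their conference paper [2], choose these probabilities to minimize training time. The basis of their design is their main theorem [1, Theorem 1], a convergence bound with explicit dependence on the sampling distribution. The bound is simple, but its derivation rests on the full-participation theorem of Li et al. [4]. That theorem follows a virtual average of the local models through every local step, with separate estimates for noise, drift, and heterogeneity.

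**Key Question:** *Can the bound of [1], with its stated constants, be obtained by treating each round as a single step?*

There are two obstacles. (1) The clients evaluate their gradients away from the server's model, and the learning rate is too large for the usual round-level smoothness argument. (2) Every round introduces a sampling error, and all of these errors must be carried to the final model.

The contributions are the following.

- *Direct Proof:* We prove the bound without citing any convergence result. The local steps are handled by convexity, and smoothness serves only to convert the final distance into a loss.
- *Stronger Bound:* We obtain smaller constants and fewer terms, for a range of learning rates that includes both schedules appearing in [1].
- *Complete Treatment of Sampling Errors:* The derivation in [1] accounts only for the sampling error of the last round (see Section 5). Our induction covers every round.

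## 2 Related Work

Analyses of FedAvg for smooth, strongly convex losses mostly follow one of two approaches.

The first tracks a virtual average of the local models at each iteration, as Stich [5] did for local SGD. Li et al. [4] treated heterogeneous data and two particular sampling schemes, and theirs is the closest complete proof that we know. Qu et al. [6] sharpened its drift term. These works decrease the learning rate at every iteration.

The second expands the distance to the optimum once per round, as in Karimireddy et al. [7] and, for non-uniform sampling, Chen et al. [8]. These proofs control drift through smoothness and an additional recursion over the local steps. They need a local learning rate of order at most $1/(LE)$, where $L$ is the smoothness constant and $E$ is the number of local steps. For non-convex losses, Fraboni et al. [9] analyze general unbiased sampling.

Our proof takes the once-per-round expansion from the second approach and its main idea from incremental subgradient methods. The idea is that a gradient at a nearby point is an approximate subgradient at the current point. It underlies the one-cycle estimate of Nedić and Bertsekas [10] and is explained in [11]. Local steps have also been analyzed without smoothness in [12], [13], which obtain rates of roughly $1/\sqrt R$ for Lipschitz convex losses. Our last step is a form of the classical induction for strongly convex SGD [14]. The tools are therefore known. What we add is that they suffice for the bound of [1], including its constants.

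Section 3 describes the algorithm and the target bound, and Section 4 contains the whole proof. Section 5 compares it with earlier arguments, and Section 6 concludes.

## 3 Preliminaries and System Model

### 3.1 Federated Learning

There are $N$ clients with local losses $F_i$ and weights $p_i\ge0$, where $\sum_i p_i=1$. The global loss is $F=\sum_i p_iF_i$, with minimizer $\mathbf w^*$. We write $F^*$ and $F_i^*$ for the minimum values of $F$ and $F_i$.

Training starts from a fixed model $\mathbf w^{(0)}=\mathbf w_0$. In round $r=0,\dots,R-1$, client $i$ sets $\mathbf w_i^{(r,0)}=\mathbf w^{(r)}$ and computes

$$
\mathbf w_i^{(r,j+1)}=\mathbf w_i^{(r,j)}-\eta_{r,j}\,\mathbf g_i^{(r,j)},\qquad j=0,\dots,E-1. \tag{1}
$$

The learning rates $\eta_{r,j}>0$ are deterministic. The stochastic gradient $\mathbf g_i^{(r,j)}$ uses a fresh mini-batch, so its conditional mean given $\mathbf w^{(r)}$ and $\mathbf w_i^{(r,j)}$ is $\nabla F_i(\mathbf w_i^{(r,j)})$. As in [1], the analysis defines these iterates for all clients, although only the sampled clients compute them.

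### 3.2 Client Sampling Model

Let $\boldsymbol q=(q_1,\dots,q_N)$ be a probability vector with positive entries. In each round the server draws $K$ clients $i_1,\dots,i_K$ from $\boldsymbol q$ with replacement, independently of the past and of that round's mini-batches. It then sets

$$
\mathbf w^{(r+1)}=\mathbf w^{(r)}+\frac1K\sum_{k=1}^K\frac{p_{i_k}}{q_{i_k}}\left(\mathbf w_{i_k}^{(r,E)}-\mathbf w^{(r)}\right). \tag{2}
$$

We write $\mathbb E_{\mathcal K}$ for the expectation over these $K$ draws alone.

### 3.3 Problem Formulation

Let each $F_i$ be $L$-smooth and $\mu$-strongly convex. Let $\sigma_i^2$ bound the variance of client $i$'s stochastic gradients, and let $G_i$ bound their norm during training. Put

$$
G^2=\sum_{i=1}^Np_iG_i^2,\qquad S=\sum_{i=1}^N\frac{p_i^2G_i^2}{Kq_i},\qquad \gamma=\max\left\{\frac{8L}{\mu},E\right\}.
$$

For the learning rate $\eta_{r,j}=2/(\mu(\gamma+r))$, the bound stated in [1, Theorem 1] is

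$$
\mathbb E[F(\mathbf w^{(R)})]-F^*\le\frac{\alpha S+\beta}{R}, \tag{3}
$$

where

$$
\alpha=\frac{8LE}{\mu^2},\qquad
\beta=\frac{2L}{\mu^2E}B+\frac{12L^2}{\mu^2E}\Gamma+\frac{4L^2}{\mu E}\|\mathbf w_0-\mathbf w^*\|^2,
$$

with $B=\sum_ip_i^2\sigma_i^2+8E^2G^2$ and $\Gamma=F^*-\sum_ip_iF_i^*\ge0$. Our task is to prove (3).

## 4 Convergence Bound for Arbitrary Client Sampling

### 4.1 Machine Learning Model Assumptions

**Assumption 1.** *Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 2.** *Each $F_i$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3.** *$\mathbb E\|\mathbf g_i^{(r,j)}\|^2\le G_i^2$ for all $i$, $0\le r<R$, and $0\le j<E$.*

Assumptions 1 and 2 imply $\mu\le L$. Since $\nabla F(\mathbf w^*)=0$, they also give

$$
\frac\mu2\|\mathbf w-\mathbf w^*\|^2\le F(\mathbf w)-F^*\le\frac L2\|\mathbf w-\mathbf w^*\|^2. \tag{4}
$$

We will not need the variance bounds $\sigma_i^2$.

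**Remark.** Assumption 3 adds nothing to the hypotheses of [1]. There, $G_i$ is client $i$'s largest stochastic gradient norm during training, and it is used as a constant that bounds every local step. We require this only in mean square. An almost sure bound for the rounds in which client $i$ is sampled also suffices, because that event has positive probability and is independent of $\mathbf g_i^{(r,j)}$. If $G_i$ is instead read as the random variable $\max_{r,j}\|\mathbf g_i^{(r,j)}\|$, then Assumption 3 holds with $\mathbb E[G_i^2]$, and we obtain (3) with the expectation of its right side.

### 4.2 Aggregation with Arbitrary Client Sampling Probability

Let $H_r=\sum_{j=0}^{E-1}\eta_{r,j}$ be the total learning rate of round $r$. We first bound how far the clients and the server move in that round.

**Lemma 1 (Moments of the Updates).** *Under Assumption 3, for all $i$, $0\le r<R$, and $0\le j\le E$,*

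$$
\mathbb E\|\mathbf w_i^{(r,j)}-\mathbf w^{(r)}\|^2\le H_r^2G_i^2. \tag{5}
$$

*The server's update $\mathbf d=\mathbf w^{(r+1)}-\mathbf w^{(r)}$ satisfies*

$$
\mathbb E_{\mathcal K}[\mathbf d]=-\sum_{i=1}^N\sum_{j=0}^{E-1}p_i\eta_{r,j}\,\mathbf g_i^{(r,j)},
\qquad
\mathbb E\|\mathbf d\|^2\le H_r^2(G^2+S). \tag{6}
$$

*Proof.* By (1), $\mathbf w_i^{(r,j)}-\mathbf w^{(r)}=-\sum_{l<j}\eta_{r,l}\,\mathbf g_i^{(r,l)}$. The triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ gives (5).

Put $\mathbf d_i=\mathbf w_i^{(r,E)}-\mathbf w^{(r)}$. By (2), under $\mathbb E_{\mathcal K}$ the vector $\mathbf d$ is an average of $K$ independent vectors, each with mean $\sum_ip_i\mathbf d_i$ and second moment $\sum_ip_i^2\|\mathbf d_i\|^2/q_i$. This proves the first part of (6). Bounding the variance by the second moment and then using Jensen's inequality,

$$
\mathbb E_{\mathcal K}\|\mathbf d\|^2
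\le\Big\|\sum_ip_i\mathbf d_i\Big\|^2+\sum_i\frac{p_i^2}{Kq_i}\|\mathbf d_i\|^2
\le\sum_i\Big(p_i+\frac{p_i^2}{Kq_i}\Big)\|\mathbf d_i\|^2 .
$$

Taking expectations and applying (5) proves the second part. ∎

In particular, all iterates have finite second moments, so the expectations below are finite.

### 4.3 Convergence Result for Arbitrary Client Sampling

**Theorem 1 (Convergence Upper Bound).** *Suppose that Assumptions 1–3 hold and that, for all $r$ and $j$,*

$$
\frac{2}{\mu(\gamma+(r+1)E)}\le\eta_{r,j}\le\frac{2}{\mu(\gamma+r)}. \tag{7}
$$

*Then, after $R\ge1$ rounds,*

$$
\mathbb E[F(\mathbf w^{(R)})]-F^*\le\frac1R\max\left\{\frac{3LE}{\mu^2}(S+5G^2),\ \frac{4L^2}{\mu E}\|\mathbf w_0-\mathbf w^*\|^2\right\}. \tag{8}
$$

*In particular, (3) holds.*

*Proof.* Let $\Delta_r=\mathbb E\|\mathbf w^{(r)}-\mathbf w^*\|^2$. We derive a recursion for $\Delta_r$, solve it, and convert the result into a bound on the loss.

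**Step 1: One round.** Fix $r,i,j$, and write $\mathbf x=\mathbf w^{(r)}$ and $\mathbf y=\mathbf w_i^{(r,j)}$. Convexity gives

$$
\begin{aligned}
F_i(\mathbf w^*)&\ge F_i(\mathbf y)+\langle\nabla F_i(\mathbf y),\mathbf w^*-\mathbf y\rangle,\\
F_i(\mathbf y)&\ge F_i(\mathbf x)+\langle\nabla F_i(\mathbf x),\mathbf y-\mathbf x\rangle .
\end{aligned}
$$

Adding these and rearranging,

$$
\langle\nabla F_i(\mathbf y),\mathbf x-\mathbf w^*\rangle\ge F_i(\mathbf x)-F_i(\mathbf w^*)-\langle\nabla F_i(\mathbf y)-\nabla F_i(\mathbf x),\mathbf y-\mathbf x\rangle. \tag{9}
$$

The gradients $\nabla F_i(\mathbf y)$ and $\nabla F_i(\mathbf x)$ are conditional means of $\mathbf g_i^{(r,j)}$ and $\mathbf g_i^{(r,0)}$, so each has second moment at most $G_i^2$. By Cauchy–Schwarz and (5), the last inner product in (9) has expectation at most $2G_i\cdot H_rG_i$. Hence

$$
\mathbb E\langle\mathbf g_i^{(r,j)},\mathbf x-\mathbf w^*\rangle
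=\mathbb E\langle\nabla F_i(\mathbf y),\mathbf x-\mathbf w^*\rangle
\ge\mathbb E[F_i(\mathbf x)]-F_i(\mathbf w^*)-2H_rG_i^2 .
$$

Multiply by $p_i\eta_{r,j}$ and sum over $i$ and $j$. By (6) and (4),

$$
-\mathbb E\langle\mathbf d,\mathbf x-\mathbf w^*\rangle
\ge H_r\big(\mathbb E[F(\mathbf x)]-F^*\big)-2H_r^2G^2
\ge\frac{\mu H_r}{2}\Delta_r-2H_r^2G^2 .
$$

Expanding the square and using (6) again,

$$
\Delta_{r+1}=\Delta_r+2\,\mathbb E\langle\mathbf d,\mathbf x-\mathbf w^*\rangle+\mathbb E\|\mathbf d\|^2
\le(1-\mu H_r)\Delta_r+H_r^2(S+5G^2). \tag{10}
$$

**Step 2: Induction over rounds.** Put

$$
h=\frac{\mu H_r}{2},\qquad u_r=r+\frac\gamma E,\qquad M=\frac{6E}{\mu^2}(S+5G^2).
$$

Summing (7) over $j$ gives $1/u_{r+1}\le h\le E/(\gamma+r)$. Since $\gamma\ge E$ and $\gamma\ge8$,

$$
h\le1,\qquad 1\le hu_{r+1}\le E\,\frac{\gamma+r+1}{\gamma+r}\le\frac{3E}{2}.
$$

Thus $u_{r+1}(1-h)\le u_{r+1}-1=u_r$. Multiplying (10) by $u_{r+1}$ and using $1-2h\le(1-h)^2$,

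$$
u_{r+1}\Delta_{r+1}
\le u_{r+1}(1-h)^2\Delta_r+\frac{4h^2u_{r+1}}{\mu^2}(S+5G^2)
\le(1-h)\,u_r\Delta_r+hM .
$$

The right side is a convex combination of $u_r\Delta_r$ and $M$. By induction,

$$
R\,\Delta_R\le u_R\Delta_R\le\max\left\{M,\ \frac\gamma E\Delta_0\right\}. \tag{11}
$$

**Step 3: From distance to loss.** By (4), $\mathbb E[F(\mathbf w^{(R)})]-F^*\le\frac L2\Delta_R$. If $\gamma=8L/\mu$, then (11) gives exactly (8). If $\gamma=E$, then (4), convexity, and $\|\nabla F(\mathbf w_0)\|\le\sum_ip_iG_i\le G$ give

$$
\frac\mu2\Delta_0\le F(\mathbf w_0)-F^*\le G\sqrt{\Delta_0}.
$$

So $\Delta_0\le4G^2/\mu^2\le M$, and (11) again gives (8).

Finally, discarding the nonnegative terms in $\sigma_i^2$ and $\Gamma$ shows that

$$
\alpha S+\beta\ge\frac{LE}{\mu^2}(8S+16G^2)+\frac{4L^2}{\mu E}\|\mathbf w_0-\mathbf w^*\|^2 .
$$

This is at least the maximum in (8), which proves (3). ∎

The theorem goes beyond (3) in three respects.

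- The coefficient of $S$ is $3LE/\mu^2$ instead of $8LE/\mu^2$, and neither $\sigma_i$ nor $\Gamma$ appears. The explicit dependence on $\boldsymbol q$ is still through $S$, as the sampling design of [1] requires.
- Condition (7) includes the per-round schedule $2/(\mu(\gamma+r))$, which is the one in the algorithm and theorem of [1]. It also includes the per-iteration schedule $2/(\mu(\gamma+rE+j))$ of [4], on which the proof in [1] draws. Either schedule may be indexed from $0$ or from $1$.
- Assumptions 1 and 2 enter only through (4) and the convexity of each $F_i$. It is therefore enough that the local losses be convex and differentiable and that the global loss satisfy (4).

## 5 Comparison with Existing Proofs

The proof in [1] applies [4, Theorem 1] to the average $\sum_ip_i\mathbf w_i^{(R-1,E)}$ and then adds the sampling variance of the last round. However, these local models start from $\mathbf w^{(R-1)}$, which contains the sampling errors of all earlier rounds. Their average is not the output of a full-participation run, so the cited theorem does not apply to it as stated.

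The natural repair is to insert the sampling variance into the recursion of [4] in every round, as [4] does for its own sampling schemes. This retains the whole argument of [4], and it gives the stated dependence on $E$ only for the per-iteration schedule. That recursion adds an error of order $\eta^2B$ at each local step. Under the per-round schedule this leads to a term of order $LB/(\mu^2R)$, whereas (3) allows only $2LB/(\mu^2ER)$.

The round-level results of [7], [8] do not give (3) either. They require $LE\eta$ to be below an absolute constant, while here $LE\eta_{0,0}=\min\{E/4,\,2L/\mu\}$ can be arbitrarily large. Table 1 lists what each approach uses.

**Table 1. Ingredients of the proofs**

| | Virtual average [4] | Round level [7], [8] | This paper |
|---|---|---|---|
| Sequence tracked | Virtual average, at every local step | Server model | Server model |
| Effect of local steps | One-step lemma using smoothness | Three-point inequality using smoothness | Two convexity inequalities |
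| Size of the drift | Divergence lemma | Recursion over local steps | Triangle inequality |
| Gradient noise | Separate estimate | Separate estimate | Covered by $G_i$ |
| Heterogeneity | Separate estimate through $\Gamma$ | Separate parameters | Covered by $G_i$ |
| Step size restriction involving $L$ | $L\eta\le1/4$ | $LE\eta=O(1)$ | None in (10) |

The saving comes from (9). It moves every local loss to the common point $\mathbf w^{(r)}$, where the weighted losses sum to $F$. The error of this move has the same order as the term $H_r^2G^2$ already present in (6), so estimating it more finely gains nothing for (3).

## 6 Conclusion and Future Work

We proved the convergence bound of Luo et al. for arbitrary client sampling by viewing each round as one approximate subgradient step. The proof is self-contained, improves the constants, and covers both per-round and per-iteration learning rate decay.

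The longer analyses achieve things that (3) does not claim: [6] makes the drift a lower-order term, and [7], [8] dispense with bounded gradients. It would be useful to know whether those refinements admit equally short proofs under the per-round schedule.
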